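# A CONDITIONAL LOWER BOUND FOR EUCLIDEAN STEINER MINIMAL TREES IN FIXED AND POLYLOGARITHMIC DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shortest network under a given topology can be computed to high accuracy in polynomial time, so a Steiner minimal tree of $N$ points can be found by solving $N^{O(N)}$ convex programs. We study how the difficulty of choosing the topology depends on the dimension $d$. Assume that Subset Sum on $n$ numbers requires time $2^{\Omega(n)}$, even with randomization. We prove that, for an absolute constant $c>0$ and every sufficiently large fixed $d$, the length of a Steiner minimal tree of $N$ integer points cannot be computed to within 1 in time $2^{cd^{3/4}N}$ times a polynomial in the input length. Under the same assumption, time $N^{\Omega(N)}$ is needed already in dimension $O(\log^2N)$. Without any assumption, we construct, for all sufficiently large $d$ and $N$, a set of $N$ points in $\mathbb R^d$ with $2^{\Omega(N\min\{d,\log N\})}$ distinct Steiner minimal trees.

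**Key words.** Steiner minimal trees, sums of Euclidean norms, exponential-time algorithms, Subset Sum

## 1. Introduction

This paper asks how much of the search over topologies in the Steiner minimal tree (SMT) problem can be avoided. An SMT of a set $P$ of $N$ *terminals* in $\mathbb R^d$ is a shortest connected network containing $P$. Once its topology is chosen, the problem is the minimization of a sum of Euclidean norms. Hwang and Weng [11] solved this subproblem in the plane under a condition on the degrees. Xue and Ye [17] solved it to accuracy $\epsilon$ in any dimension, with a number of operations polynomial in $N$, $d$, and $\log(1/\epsilon)$ for normalized data. Enumerating the topologies, as in Smith's algorithm [16], multiplies this cost by $N^{O(N)}$.

For related problems the enumeration is unnecessary. Steiner trees in graphs can be found in $3^N$ times a polynomial number of steps [4]. Shortest tours can be found in $2^N$ times a polynomial number of steps in any metric [9], and in subexponential time in any fixed dimension [2]. One might hope for an SMT algorithm whose exponential base is independent of the dimension, or grows only polynomially with it.

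Garey, Graham, and Johnson [7] proved that the planar SMT problem is NP-hard. Rubinstein, Thomas, and Wormald [15] gave a planar reduction from Subset Sum. Recently, Bartlmae [1] proved APX-hardness in dimension $O(\log N)$. These hardness results leave room for an algorithm with running time $2^{O(N)}$ in all dimensions.

In this paper, we reduce a problem about $m$ permutations of $K$ objects to the SMT problem with $O(mK)$ terminals. The dimension is $O(\log K+R^2)$, where $R$ is the rank of the data. We apply the reduction under the following assumption.

**Subset Sum hypothesis.** There is $c_0>0$ such that no randomized algorithm solves Subset Sum on $n$ integers in time $2^{c_0n}$ times a polynomial in the input length.

The classical algorithm takes about $2^{n/2}$ steps [10], and we know of no subexponential one. We do not use the exponential time hypothesis for 3-SAT, which has been reported to be false [14].

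Under the Subset Sum hypothesis, we show that the exponential base of any SMT algorithm in a large fixed dimension $d$ is $2^{\Omega(d^{3/4})}$. We also show that in dimension $O(\log^2N)$, enumeration is optimal up to a constant factor in the exponent. The hard instances have coordinates with polynomially many bits. The construction also gives, unconditionally, $N^{\Omega(N)}$ distinct SMTs in dimension $O(\log N)$.

The point set contains groups of $K$ nearly orthogonal terminals, called items. Each item must join one of $K$ small configurations, called sockets, and all assignments have exactly the same length. The sockets are linked by a tree that adds up small displacements. Moving the items slightly then makes the total length measure the error in a linear equation.

Dense rows of terminals were used to force parts of a network in [7] and [12]. Reading a subset sum from the length of one full Steiner tree is the idea of [15]. Our computation in section 6 is an elimination along a tree, as in [16, 17].

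Section 2 collects estimates for shortest networks. Sections 3 and 4 construct the socket and the point set. Section 5 determines the optimal topologies, and section 6 computes their lengths. Section 7 derives the lower bounds, and section 8 concludes the paper.

## 2. Shortest networks

A *full topology* $\mathcal T$ is a tree whose leaves are the terminals and whose other vertices, the Steiner points, have degree 3. Let $L_{\mathcal T}(P)$ be the least length of a placement of $\mathcal T$, with edges of length zero allowed. The length of an SMT is $L(P)=\min_{\mathcal T}L_{\mathcal T}(P)$. An SMT is *full* if all its terminals are leaves.

A set has finitely many SMTs. Each lies in the convex hull of the terminals, and its edges meet at angles of at least $120^\circ$ [8]. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on the dimension.

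### 2.1. Basic facts

**(F1)** Moving terminals changes $L_{\mathcal T}$ by at most the total distance moved. Hence a nonoptimal topology stays nonoptimal after a small move.

**(F2)** If $P'$ is a $\rho$-Lipschitz image of $P$, then $L(P')\le\rho L(P)$. Indeed, the map extends to the whole space with the same constant by Kirszbraun's theorem [13].

**(F3)** Orient the edges of $\mathcal T$, and let $z_e$ be the edge vectors of a placement. Vectors $u_e$ are *in equilibrium* if their signed sum vanishes at every Steiner point. In that case $\sum\langle u_e,z_e\rangle$ depends only on the terminals.

Call a placement *balanced* if $z_e=\ell_eu_e$ with $\ell_e\ge0$, for unit vectors $u_e$ in equilibrium. Let $u_p$ be the direction of the edge entering terminal $p$. After each terminal $p$ is moved by $\delta_p$,
$$L_{\mathcal T}\ge\sum\ell_e+\sum\langle u_p,\delta_p\rangle .\tag{2.1}$$

Let $\Pi_e$ be the projection orthogonal to $u_e$. Two of the projections at a Steiner point determine its displacement. Working inward from the leaves, we find that in any other placement, with edge vectors $z'_e$, each Steiner point has moved by at most
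$$C^N\big(\max|\delta_p|+\max|\Pi_ez'_e|\big).\tag{2.2}$$
Thus a balanced placement is the unique shortest one under its topology.

**(F4)** Let $T$ be a full SMT of $P$, and regard its edge lengths $\ell_e$ as resistances. For arbitrary positions of the terminals, eliminating the Steiner points gives
$$\min\sum_e|z_e|^2/\ell_e=\sum_{\{p,q\}}c_{pq}|p-q|^2,\qquad c_{pq}>0.\tag{2.3}$$
At $P$ the minimum is attained by $T$, and $u_p=\sum_qc_{pq}(p-q)$. Since $2|z|\le\ell+|z|^2/\ell$, shortening some distance in $P$ and lengthening none strictly decreases $L$.

If $P$ is linearly independent, the vectors $u_p$ and the numbers $c_{pq}$ determine each other. They also determine $T$. To see this, let $p,q$ be adjacent to the same Steiner point $s$, at distances $r,r'$. The identity $p-q=ru_p-r'u_q$ says that the potentials $r$ at $p$, $-r'$ at $q$, and $0$ at the other terminals send a unit current from $p$ to $q$ and none elsewhere.

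In another tree with the same coefficients, all Steiner points on the path from $p$ to $q$ therefore have potential $0$. The path carries a current, so there is only one such point. It is $s$, the intersection of the two edge lines. Replace $p,q$ by $s$ and use induction.

**(F5)** Suppose that a fixed set $Z$ has a unique SMT. For each $\nu>0$ there is $\eta>0$ such that every connected network containing $Z$ of length at most $L(Z)+\eta$ lies within distance $\nu$ of that SMT.

Here $\eta$ is independent of the ambient dimension. Pruning and straightening such a network moves it by $O_Z(\sqrt\eta)$ and leaves a bounded number of vertices, so compactness applies.

### 2.2. Orthogonal terminals

Put $\varkappa=2\sqrt2-1$ and $f=\sqrt3/\varkappa$, so that
$$0.896<f^2<0.898 .$$
The number $f/\sqrt2$ is the constant of Chung and Gilbert [3]; see also [5]. The matching lower bound for the Steiner ratio, due to Bardamov and Eriksson, is presented in [6]. We need a rooted inequality of the same kind.

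Let $h_1,h_2$ be nonzero orthogonal vectors and let $s$ be any point. Put
$$r_i=|s-h_i|,\quad D=|h_1-h_2|,\quad w=\frac{r_2}{r_1+r_2},\quad h=wh_1+(1-w)h_2 .$$
The segment $sh$ bisects the angle $h_1sh_2$, and $|s-h|^2=w(1-w)((r_1+r_2)^2-D^2)$. By the Cauchy–Schwarz inequality,
$$r_1+r_2\ge|s-h|+D\sqrt{1-w(1-w)} .$$
Normalize $D=1$, and put $\theta=2w-1$, $\tau=|h_1|^2-|h_2|^2$, and $q=2|h_1||h_2|$. Then $\tau^2+q^2=1$, and
$$\begin{aligned}2\sqrt{1-w(1-w)}+2f|h|&\ge f\sqrt{\varkappa^2+\theta^2}+f\sqrt{q^2+(\theta+\tau)^2}\\&\ge f\sqrt{(\varkappa+q)^2+\tau^2}=f\sqrt{8-2\varkappa(1-q)}\\&\ge2f\sqrt{1+q}=2f(|h_1|+|h_2|).\end{aligned}$$
Hence $(r_1-f|h_1|)+(r_2-f|h_2|)\ge|s-h|-f|h|$.

Apply this at each Steiner point of a rooted tree, starting with $h=p$ at each leaf $p$, and use the triangle inequality along the parent edge. In a full SMT each bisector continues the parent edge. We obtain the following lemma.

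**Lemma 2.1.** *Let $X$ be a nonempty finite set of nonzero, mutually orthogonal vectors, and let $z$ be any point. For every SMT of $X\cup\{z\}$ there is $h\in\operatorname{conv}X$ with*
$$L(X\cup\{z\})\ge f\sum_{p\in X}|p|+|h-z|-f|h|.$$
*If the SMT is full, its edge at $z$ points toward $h$.* ∎

### 2.3. Collinear terminals

Let $p_1,\dots,p_M$ lie on a line with spacing $\lambda$. Define $\psi(x)=\max\langle y,x\rangle$, where $y$ ranges over the vectors of norm at most 1 whose component orthogonal to the line has norm at most $1/2$. Put $g_i(x)=\max\{0,\lambda-\psi(x-p_i)\}$. This function vanishes at distance $2\lambda$ or more from $p_i$.

At any point at most two of the $g_i$ are positive. When two are, their gradients are unit vectors within $30^\circ$ of opposite directions of the line, so the sum of the gradients has norm at most 1. Along any segment, the rates of decrease of the $g_i$ therefore add up to at most 1. Integrating each $g_i$ along the path from $p_i$ to a distant root gives the next lemma.

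**Lemma 2.2.** *Let $U$ contain the $2\lambda$-neighborhood of $[p_1,p_M]$. A tree containing all the $p_i$ and a point outside $U$ has length at least $M\lambda$ inside $U$.* ∎

### 2.4. Jogs

Let $\xi,g$ be orthonormal vectors. A *jog* of size $\varepsilon$ at a point $s$, with direction $\xi$ and axis $g$, consists of the Steiner points $s$ and $s'=s+\frac{3\varepsilon}2(\xi+\sqrt3g)$, the terminals
$$p=s+\tfrac\varepsilon2(\xi-\sqrt3g),\qquad q=s'-\tfrac\varepsilon2(\xi-\sqrt3g),$$
and the edges $ps$, $ss'$, $s'q$. It is balanced when edges leave $s$ in direction $-\xi$ and $s'$ in direction $\xi$.

Take $s=0$ and $\varepsilon=1$. Let $x,x'$ tend to infinity, with directions tending to $-\xi,\xi$. We compare the values of $L_{\mathcal T}(\{x,x',p,q\})-|x|-|x'|$ for the three topologies. The jog gives at most $7/2+o(1)$.

A path from $x$ to $x'$ through $y$ has length at least $|x|+|x'|-o(1)|y|$, while joining $y$ to $p$ or $q$ costs $|y|-O(1)$. Hence the Steiner points of competing networks stay bounded, and we may pass to the limit.

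Pairing $p$ with $q$ costs at least $|p-q|=\sqrt{19}$. Pairing $x$ with $q$ at $y$, and $x'$ with $p$ at $y'$, costs
$$\langle\xi,y-y'\rangle+|q-y|+|y-y'|+|y'-p|\ge\langle v,q-p\rangle=4,$$
because $v=(\xi+\sqrt3g)/2$ and $v-\xi$ are unit vectors. This proves the following.

**Lemma 2.3.** *There is $\theta_0>0$ with the following property. If $x,x'$ are at distance at least $\varepsilon/\theta_0$ from a jog, in directions within $\theta_0$ of $-\xi,\xi$, then the only optimal topology pairs $x$ with $p$ and $x'$ with $q$.* ∎

## 3. A socket

Orthogonal terminals can be connected among themselves at a cost of about $f$ per unit of norm. We need a fixed configuration that accepts exactly one such terminal at a lower cost.

### 3.1. A configuration with a vacancy

Choose orthogonal vectors $a_0,a_1$ and a point $c$ with
$$|a_0|^2=1,\quad|a_1|^2=\tfrac12,\quad\langle c,a_0\rangle=0.01,\quad\langle c,a_1\rangle=0.03,\quad|c|^2=0.009 .$$
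Take an unlimited supply of *neutral* vectors of norms $1$ and $1/\sqrt2$, orthogonal to these three and to one another. For a finite set $X$ chosen from $a_0,a_1$ and the neutral vectors, put
$$E(X)=L(X\cup\{c\})-f\sum_{p\in X}|p| .$$
Lemma 2.1 gives $E(X)\ge-|c|$. We determine the sign of $E$ in four cases.

- If $X\ne\emptyset$ and $a_1\notin X$, then $E(X)>0$, because $|h-c|^2-f^2|h|^2\ge0.102|h|^2-0.02|h|+0.009>0$.
- $E(\{a_1\})>0$, because $|a_1-c|^2=0.449>f^2/2$.
- $E(\{a_0,a_1\})>0$. The triangle $a_0a_1c$ has squared sides $1.5$, $0.989$, $0.449$, and all angles below $120^\circ$. The squared length of its SMT is half the sum of these numbers plus $2\sqrt3$ times its area. This is $1.469+\sqrt{1.3293}>2.62>f^2(1+1/\sqrt2)^2$.
- $E(\{a_0,a_1,b\})<0$ for a neutral unit vector $b$.

For the last case, put $h'=(a_0+b)/2$ and $h=(h'+a_1)/2$. Then $|h-c|^2=0.224$. Place $s$ on $[c,h]$ at distance $1/\sqrt{12}$ from $h$. Since $\langle c-h,a_1-h'\rangle>0$, we have $|s-h'|^2\ge1/3$. We can therefore place $s'$ on $[s,h']$ at distance $1/\sqrt6$ from $h'$. The parallelogram law gives
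$$|s-a_1|+|s-h'|\le\tfrac2{\sqrt3},\qquad|s'-a_0|+|s'-b|\le\tfrac4{\sqrt6}.$$
The tree with Steiner points $s,s'$ thus has length at most $|h-c|+\frac{\sqrt3}2(1+\sqrt2)$. It follows that $E\le\sqrt{0.224}-f/2<0$.

### 3.2. Making the vacancy unique

Give each vector a small positive penalty $\chi(p)$. The penalty of a neutral vector depends only on its norm, and $a_0,a_1$ have larger penalties than the neutral vectors of the same norms. Define the *price* $\kappa(p)=f|p|-\chi(p)$, extended additively to sets, and put
$$F(X)=L(X\cup\{c\})-\kappa(X)\ge-|c|+|X|\min\chi .$$

For small generic penalties, $F$ has a negative minimum, and its minimizer $X^*$ is unique up to the choice of neutral vectors. By section 3.1, $X^*$ contains $a_1$ and at least one neutral vector.

Every SMT of $X^*\cup\{c\}$ is full. If $c$ were not a leaf, deleting a branch at $c$ that does not contain $a_1$ would lower $F$. At any other terminal, the remaining terminals subtend acute angles, so two edges cannot meet there.

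Let $u$ be the direction of the edge leaving $c$ in one of these SMTs. Let $c'$ be the projection of $c$ on $\operatorname{span}(a_0,a_1)$, so that $|c'|^2=0.0019$ and $|c-c'|^2=0.0071$. Let $e^\circ$ be the unit vector in $\operatorname{span}(c,c')$ with $e^\circ\perp c$ and $\langle e^\circ,c'\rangle<0$. For $h\in\operatorname{conv}X^*$,
$$\langle e^\circ,h-c\rangle=-\sqrt{71/19}\;\langle c,h\rangle/|c|\le0 .$$
The point $h$ of Lemma 2.1 satisfies $|h-c|<f|h|$, and hence $\langle c,h\rangle>\sqrt{1-f^2}\,|h||c|$. Therefore
$$\langle e^\circ,u\rangle<-\sqrt{71/19}\,\sqrt{1-f^2}/f<-1/\sqrt3 .$$
Tilt $e^\circ$ slightly toward $c-c'$. The last bound survives, and now $\langle e^\circ,p-c\rangle<0$ for all $p\in X^*$. These inequalities, and the fullness of the SMTs, persist under the two small changes that follow.

*First change.* Choose a neutral $b\in X^*$ and call it the *item*. Call the members of $\mathcal A=X^*\setminus\{b\}$ the *anchors*, and call $c$ the *port*. Move $c$ so that it has a small positive inner product with each neutral anchor, keeping its norm and its other inner products fixed.

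By (F4), the minimizers of $F$ now contain all the anchors. Raise the penalties of the neutral anchors by an amount small enough to preserve this. Let $W$ be the span of $\mathcal A$, $c$, and $e^\circ$; it is orthogonal to $b$.

Define the *orthogonal model* to consist of $\mathcal A$, the port $c$, and any number of further copies of $\mathcal A$ and copies of $b$, placed in mutually orthogonal subspaces. Copies keep their prices. Call a set *matched* if it consists of the original anchors and one item.

Seen from $c$, a copied anchor is a neutral vector with an increased penalty. So the matched sets are exactly the minimizers of $F$ in the model. Moreover, $F$ grows linearly with $|X|$, and there are finitely many types of sets of each size.

*Second change.* By (F4), distinct SMTs of $\mathcal A\cup\{b,c\}$ have distinct coefficients $c_{pq}$. By linear independence, these coefficients are determined by the $W$-components of the vectors $u_p$ with $p\ne b$. Hence the lengths of distinct SMTs have distinct gradients with respect to moves of the anchors and the port inside $W$. A small generic move of this kind makes the SMT unique. By (F2), it changes each length $L(X\cup\{c\})$ or $L(X\cup\{0\})$ in the model by an arbitrarily small multiple of $|X|$.

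Finally, adjoin a new orthogonal unit vector $v$ to $W$. Rotate $e^\circ$ toward $v$ until its inner product with $u$ is $-1/\sqrt3$, and call the result $e'$. All coordinates can be taken algebraic. We have proved the following.

**Lemma 3.1.** *There are a finite-dimensional space $W$, a linearly independent set $\mathcal A\cup\{c\}\subset W$, a vector $b\perp W$, prices $\kappa$, and numbers $\beta,\eta>0$ with the following properties.*

*(i) The set $Z=\mathcal A\cup\{b,c\}$ has a unique SMT $T^*$. It is full and has length $L^*=\kappa(\mathcal A\cup\{b\})-\beta$.*

*(ii) Let $X_1,\dots,X_j$, $j\ge0$, be disjoint nonempty sets of anchors and items of the orthogonal model, with union $X$. Then $L(X\cup\{0\})\ge\kappa(X)+\eta|X|$. Unless $j=1$ and $X$ is matched,*
$$\sum_lL(X_l\cup\{c\})\ge\kappa(X)-\beta+\eta(|X|+1).$$

*(iii) Let $u$ be the direction of the edge of $T^*$ leaving $c$. There are unit vectors $e',v\in W$ such that $\langle e',u\rangle=-1/\sqrt3$, $\langle e',p-c\rangle<0$ for $p\in\mathcal A\cup\{b\}$, $v\perp Z$, and $\langle e',v\rangle>0$.* ∎

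### 3.3. Leaving the socket

Let $e_0$ be a new orthogonal unit vector. Put
$$e=\tfrac12e_0+\tfrac{\sqrt3}2e',\qquad z_t=c+te .$$
Since $\langle e,u\rangle=-1/2$, the network $T^*\cup[c,z_t]$ is balanced, with a Steiner point placed at $c$.

At $t=0$ its topology is the only optimal one, because the extra terminal must be attached at no cost to an edge of $T^*$. By (F1) and (F3), there is $t_0>0$ such that $T^*\cup[c,z_t]$ is the unique SMT of $Z\cup\{z_t\}$ for $0<t\le t_0$.

After decreasing $t_0$ if necessary, we also have
$$L(\mathcal A\cup\{b,z_t\})\ge L^*+\tfrac12\min\{t,t_0\}\qquad(t\ge0).\tag{3.1}$$
For $t\le t_0$ this follows from (F1) and (2.1). For larger $t$, the left side is nondecreasing by (F2) and Lemma 3.1(iii).

## 4. The point set

We choose positive absolute constants $\delta,\mu,\nu,\lambda$ in this order, each sufficiently small in terms of the socket and the earlier constants. Let $K\ge2$ and $m\ge1$. Let $\zeta_1,\dots,\zeta_K\in\mathbb R^D$ be unit vectors with $|\langle\zeta_i,\zeta_{i'}\rangle|\le\delta$ for $i\ne i'$. The ambient space is
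$$\operatorname{span}(e_0,o_1,o_2,o_3)\oplus\big((W\oplus\mathbb Rb)\otimes\mathbb R^D\big),$$
where $e_0,o_1,o_2,o_3$ are orthonormal. Its dimension is $O(D)$.

### 4.1. Pools

For $j=1,\dots,m$, *pool* $j$ has center $300je_0$. Relative to this center, it consists of the $K$ *sockets* $(\mathcal A\cup\{c\})\otimes\zeta_i$ and the $K$ items $b\otimes\zeta_i$. A socket together with any item of its pool is an exact isometric copy of $Z$.

### 4.2. The backbone

For each $i$, let $(x,y)$ denote the point $100xe_0+(c+100ye')\otimes\zeta_i$. *Rail* $i$ is the path through the points
$$(3j-1,\sqrt3),\quad(3j,\sqrt3),\quad\big(3j+\tfrac12,\tfrac{\sqrt3}2\big),\quad\big(3j+\tfrac32,\tfrac{\sqrt3}2\big),\qquad j=1,\dots,m,$$
followed by $(3m+2,\sqrt3)$ and $(3m+3,\sqrt3)$. A *spur* joins the port $(3j,0)$ to $(3j+\frac12,\frac{\sqrt3}2)$. Its direction is the copy of $e$.

Join the right ends of rails $i$ and $i+1$ when $i$ is odd, and their left ends when $i$ is even. Each join consists of two equal edges meeting at $120^\circ$ beyond the ends, in the plane of the two parallel end edges.

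The result is a tree with all angles equal to $120^\circ$. At every vertex other than a port, add edges of length $\mu$, called *stubs*, until there are three edges at $120^\circ$. Call these vertices *junctions*.

From every edge other than a stub, remove a segment of length $\mu$ at each end. What remains is a *string*, and its ends are *tips*. The free end of a stub also counts as a string, consisting of one tip.

The strings and the pool terminals are pairwise at least $\rho_0$ apart, for an absolute $\rho_0$ independent of $\mu$, with two exceptions: strings at a common junction, and a port with its own spur. Within a rail this is clear. Between rails and joins it follows from near orthogonality and the bound $|c+ye'|\ge|c|$ for $y\ge0$. Between pool terminals and spurs it follows from near orthogonality and Lemma 3.1(iii).

Each of these objects is close to at most four others. So a connected network that meets $k$ of them, two of which are at least $\rho_0$ apart, has length at least
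$$\rho_0k/10.\tag{4.1}$$

### 4.3. Terminals on the strings

The end of each stub is a terminal. On every other string take an even number of equally spaced sample points, including the tips, with spacing in $[\lambda/2,\lambda]$. Use the same spacing on all spurs.

Group the samples into consecutive pairs, and give each pair a unit vector $g$ orthogonal to the string. Put a jog of size $\varepsilon$ and axis $g$ at the first sample. It shifts the line sideways. On the shifted line, put a jog of axis $-g$ at the level of the second sample, which shifts the line back. We call $g$ the axis of the pair. The axes are arbitrary for now.

Let $P_0$ consist of the pool terminals, the stub ends, and the terminals of the jogs. It has $N=\Theta(mK)$ points.

An *assignment* $\pi$ matches the items of each pool bijectively to its sockets. The backbone with its jogs, together with the corresponding copies of $T^*$, is a balanced network $T_\pi$. Its full topology $\mathcal T_\pi$ has an edge of length zero at each port. Its length $L_0$ does not depend on $\pi$.

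## 5. The optimal topologies

Let $P$ be obtained from $P_0$ by moving each item by at most $\varepsilon$, where $N\varepsilon$ is below a sufficiently small absolute constant. Let $T$ be an SMT of $P$. We first show that $T$ is close to some $T_\pi$, and then that it has topology $\mathcal T_\pi$.

### 5.1. An exchange argument

Let $U(S)$ be the closed $3\lambda$-neighborhood of a string $S$. These sets are convex and disjoint. A *piece* is the closure of a component of $T\setminus\bigcup U(S)$. For a piece $Y$, let $k(Y)$ be the number of sets $U(S)$ that it touches, and let $n(Y)$ be the number of pool terminals in it. By the convex hull property, no piece has $k=1$ and $n=0$.

For the estimates below, extend each piece by $k(Y)$ segments of length at most $3\lambda$, so that it meets the strings themselves. We also ignore the displacement of the items. Both effects are included in the error term of (5.1).

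A *site* is a junction or a socket. Its *site tree* is the tripod joining its three tips, or a copy of $T^*\cup[c,z_\mu]$, respectively. A piece *fits* a site if it touches exactly the strings of that site and contains exactly the appropriate pool terminals. These are none for a junction, and the anchors, the port, and one item of the pool for a socket.

Suppose that a fitting piece meets its strings at total distance $t$ beyond the tips. By (2.1) and section 3.3, it is longer than the site tree by at least $\min\{t,\mu\}$. Add segments back to the tips and apply (F5). We find that a fitting piece either lies within $\nu$ of the site tree or exceeds its length by a constant $\eta_1>0$ that is independent of $\lambda$.

At each site that has a fitting piece within $\nu$ of its site tree, call one such piece *good*. All other pieces are *bad*. A site with no good piece is *vacant*. Let there be $m_J$ vacant junctions and $m_S$ vacant sockets, and put
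$$M=m_S+\sum_{Y\text{ bad}}k(Y).$$

Since $T$ connects all strings, $\sum(k(Y)-1)\ge2m_J$ over the bad pieces. This remains true if we omit the bad pieces that fit a nonvacant junction. We claim that the bad pieces have total length at least
$$3\mu m_J+(L^*+\mu)m_S+(\eta_2-C\lambda)M,\tag{5.1}$$
where $\eta_2>0$ and $C$ are independent of $\lambda$. There are four kinds of bad pieces.

*(a) Pieces with no pool terminal.* If $k=2$, the length is at least $\sqrt3\mu$. If the piece fits a vacant junction, it is at least $3\mu+\eta_1$. If $k\ge3$ and the piece fits no junction, (4.1) applies. In each case the length exceeds $\frac32\mu(k-1)$ by a constant times $k$. A bad piece that fits a nonvacant junction has length at least $3\mu$, all of which is surplus.

*(b) Pieces that touch only one spur and whose pool terminals are the anchors of its socket, one item of the pool, and possibly its port.* With the port, the length is at least $L^*+\mu+\eta_1$. Without it, the length is at least $L^*+\mu/2$ by (3.1).

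*(c) Pieces that contain only one port and touch only its spur.* The length is at least $\mu$.

*(d) All other bad pieces.* Call a vacant socket *scattered* if it has no piece of kind (b), and let there be $m'$ such sockets. The pieces of kind (d) contain exactly the anchors of these sockets and $m'$ items. The total price of these terminals is $m'(L^*+\beta)$.

Intersect the pieces of kind (d) with the balls of radius 5 about the pool centers. The only strings meeting these balls are spurs. Root each component that contains anchors or items as follows.

- If it reaches the boundary sphere, root it there.
- Otherwise root it at a port that it contains or at a point where it meets a spur.
- In the second case, if its anchors and items form a matched set for some socket, choose a root belonging to a different socket. This is possible because the piece is not of kind (b).

Map each root to the origin of the orthogonal model, unless it belongs to a scattered socket, in which case map it to the port. Map the anchors and items to their counterparts. By Lemma 3.1(iii) and near orthogonality, these maps are $(1+O(\delta))$-Lipschitz. By (F2), a component with terminal set $X$ loses only $O(\delta|X|)$, which Lemma 3.1(ii) absorbs.

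Thus the components rooted at one scattered socket cost at least their price minus $\beta-\eta$, and every other component costs at least its price. The total length $\Lambda$ of the pieces of kind (d) is therefore at least $(L^*+\eta)m'$.

By (4.1), we also have $\Lambda\ge\frac{\rho_0}{10}\sum(k+n)$ over these pieces. For small $\mu$, a convex combination of the two bounds gives
$$\Lambda\ge L^*m'+3\mu\sum(k+n).$$

Together, the four estimates provide $\frac32\mu$ for each of the $2m_J$ required connections. They provide $L^*$ for the anchors and $\mu$ for the port of each vacant socket. There is a constant surplus for every vacant socket and for every contact of a piece not of kind (c). There are at most $m_S$ pieces of kind (c). This proves (5.1).

Suppose that $M>0$. Call a string *dirty* if it touches a bad piece or belongs to a vacant site. There are $O(M)$ dirty strings. Modify $T$ as follows.

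1. Delete the bad pieces and insert site trees at the vacant sites. Each pool has exactly as many freed items as vacant sockets.
2. For each dirty string $S$, replace $T\cap U(S)$ by the string with its jogs, and link the adjacent good pieces to it. By Lemma 2.2, this costs $O(\lambda)$ per string.
3. Every component now contains a dirty string, so there are $O(M)$ components. While there is more than one, two of them are within $O(\lambda)$ of each other along the backbone. Join them.

By (5.1), the new network is shorter than $T$ when $\lambda$ is small. This contradiction proves the following lemma.

**Lemma 5.1.** *Every site has exactly one good piece, and there are no other pieces.* ∎

### 5.2. Cutting the tree

For each string other than a stub end, take the coaxial cylinder of radius $\nu$ that extends $\mu/2$ beyond both tips. By Lemma 5.1, the end discs cut $T$ into *cells*, one for each cylinder and one for each site. The cells are arranged in a tree. Therefore each cell becomes connected when each of its discs is contracted to a point.

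We compare each cell with the corresponding part of $T_\pi$ at $\varepsilon=0$, whose length we call *nominal*. A cylinder cell contains a path between its discs, so it has at least its nominal length.

In a site cell, suppose first that one component contains all the terminals and meets all the discs. By (F1) and (2.1), it has at least the nominal length minus $\varepsilon$, because the discs are orthogonal to the edges crossing them.

Otherwise, extend a minimal connecting family of components to the centers of their discs, at a cost of $O(\nu)$. This gives a network on the terminals and disc centers that splits at a disc center. The unique SMT of these points has the disc centers as leaves. Such a cell therefore exceeds its nominal length by a positive constant, provided $\nu$ is small.

On the other hand, $T$ is no longer than the sum of the nominal lengths plus $O(N\varepsilon)$. Hence every cylinder cell is within $O(N\varepsilon)$ of its nominal length. It consists of a nearly straight path and other parts of total length $O(N\varepsilon)$. Since it contains the jog terminals, the path lies within $O(\sqrt{N\varepsilon})$ of the axis. Moreover, all cross sections outside a set of measure $O(N\varepsilon)$ meet the cell exactly once.

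Cut $T$ at such cross sections, near each disc and near the midpoint between any two consecutive samples. Each resulting subtree is an SMT of its terminals and cut points. Its topology is determined by Lemma 2.3 at a jog, by section 3.3 and (F1) at a socket, and trivially at a junction. We have the following theorem.

**Theorem 5.2.** *Let $N\varepsilon$ be sufficiently small, and let $P$ be obtained from $P_0$ by moving each item by at most $\varepsilon$. For any choice of the axes, $L(P)=\min_\pi L_{\mathcal T_\pi}(P)$.* ∎

## 6. The length under a given topology

We encode the following problem.

**Permuted Sum.** There are $m$ pools of $K$ items. We are given a vector $w_p\in\mathbb Z^R$ for each item $p$, vectors $F_1,\dots,F_K\in\mathbb Z^R$, and an integer $\tau$. Is there a map $\pi$ from the items to $\{1,\dots,K\}$, bijective on each pool, with
$$\sum_p\langle w_p,F_{\pi(p)}\rangle=\tau\;?$$

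In this section, $H$ denotes a bound, independent of $\varepsilon$, whose logarithm is polynomial in the input length. Its value may change from line to line.

### 6.1. A second-order expansion

By (F4) and linear independence, the direction $u_b$ of the edge of $T^*$ entering the item has a nonzero $W$-component. Choose $v'\in W$ with $\langle u_b,v'\rangle=1$. Put $\alpha=\varepsilon^2$, and move item $p$ by
$$\alpha\,v\otimes\sigma_p+\alpha^2\,v'\otimes\sigma'_p ,\tag{6.1}$$
where $\sigma_p,\sigma'_p\in\mathbb R^D$ have norm at most $H$.

Call the three edges of each jog and the zero edge at each port *short*, and call the other edges *long*. Let $\bar\ell_e$ be the length of a long edge at $\varepsilon=0$. Displace the items by the first term of (6.1), displace the Steiner points freely, and write $\Delta_e$ for the change in the edge vector. Define
$$q_\pi=\min\Big\{\sum_{e\text{ long}}\frac{|\Pi_e\Delta_e|^2}{\bar\ell_e}\ :\ \Pi_e\Delta_e=0\text{ for all short }e\Big\}.\tag{6.2}$$

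The constraints leave one scalar variable $t$ at each jog and at each port. Both Steiner points of a jog move by the same vector, parallel to its terminal edges. The component of this vector orthogonal to the string is $tg$, where $g$ is the axis of the pair. The Steiner point at a port moves by $t(u+e)$.

By (2.2), all displacements at the minimum are at most $H\alpha$. Suppose that the port variables at the minimum are nonnegative. For $\varepsilon\le1/H$, no short edge then reverses its direction. Use these Steiner points with the terminals (6.1), and expand the lengths of the long edges. The length of this placement is
$$L_0+\alpha^2\sum_p\langle\sigma'_p,\zeta_{\pi(p)}\rangle+\tfrac12q_\pi+O(H\varepsilon\alpha^2).\tag{6.3}$$

For the lower bound, the optimality conditions of (6.2) give vectors $\varphi_e\perp u_e$ in equilibrium. On long edges, $\varphi_e=\Pi_e\Delta_e/\bar\ell_e$. On short edges, they solve fixed local linear systems. Hence we may take $|\varphi_e|\le H\alpha$. The edge vectors $z_e$ of an optimal placement satisfy
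$$\sum|z_e|\ge\sum\langle u_e+\varphi_e,z_e\rangle-\tfrac12\sum|\varphi_e|^2|z_e| .\tag{6.4}$$

By (F3), the first sum on the right may be evaluated at the placement used in (6.3). It equals
$$L_0+\alpha^2\sum_p\langle\sigma'_p,\zeta_{\pi(p)}\rangle+q_\pi+O(H\alpha^3).$$
Also, (6.3) gives $\sum(|z_e|-\langle u_e,z_e\rangle)\le H\alpha^2$, and so $|\Pi_ez_e|\le H\alpha$. By (2.2), every edge length is within $H\alpha$ of its value in $T_\pi$. The last sum in (6.4) is therefore $q_\pi+O(H\varepsilon\alpha^2)$. This proves the following.

**Lemma 6.1.** *If $\varepsilon\le1/H$ and the port variables minimizing (6.2) are nonnegative, then $L_{\mathcal T_\pi}(P)$ is given by (6.3).* ∎

### 6.2. Elimination on the tree

We now choose the axes so that (6.2) couples the ports only through the sum of their variables. Its objective has four kinds of terms.

*Consecutive jogs.* Two jogs at distance $\ell$, whose pairs have axes $g,g'$, contribute
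$$\big(t^2+t'^2-2\langle g,g'\rangle tt'\big)/\ell .$$

*Junctions.* Let $n_1,n_2,n_3$ be the three edge directions, rotated through $90^\circ$ in their plane. Give the adjacent pairs the axes $(n_i+\omega_i)/\sqrt2$, where the $\omega_i$ are unit vectors in $\operatorname{span}(o_1,o_2,o_3)$. Put $t_i=0$ for a stub.

Eliminating the Steiner point leaves $(\sum t_i)^2/(6\mu)$ from the components in the plane, and $(3\sum t_i^2-|\sum t_i\omega_i|^2)/(6\mu)$ from the other components. The total is
$$\frac1{2\mu}\sum t_i^2+2\sum_{i<j}\frac{1-\langle\omega_i,\omega_j\rangle}{6\mu}\,t_it_j .\tag{6.5}$$

*Ports.* Give the pair next to a port an axis $g$ in the plane of the rail, so that $|\langle u,g\rangle|=1/\sqrt{12}$. If $t$ is the port variable and $t'$ is the adjacent jog variable, the edge between them contributes
$$\big(\tfrac34t^2+t'^2-2\langle u,g\rangle tt'\big)/\mu .$$
This does not depend on which item occupies the socket.

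*Sockets.* Split the displacements in a copy of $T^*$ into components parallel and orthogonal to its affine span. The displacement $\alpha v\otimes\sigma_p$ of the item is orthogonal to this span. Applying (2.3) to the orthogonal components, we find that the copy contributes
$$d_0t^2-2\alpha\gamma\,t\,y_p+d_1\alpha^2|\sigma_p|^2,\qquad y_p=\langle\sigma_p,\zeta_{\pi(p)}\rangle .$$
Here $d_0,d_1\ge0$ and $\gamma=c_{bc}\langle e,v\rangle>0$ are absolute constants.

Let $Q(t)=\sum Q_{kl}t_kt_l$ be the quadratic part of the sum of all these terms. It does not depend on $\pi$. Order the variables along the backbone as a rooted tree. The root, numbered $0$, is the jog next to a junction with two stubs. Define pivots from the root downward by
$$A_0=Q_{00}-\frac1{2\mu},\qquad A_l=Q_{ll}-\frac{Q_{kl}^2}{A_k}\quad\text{for each child $l$ of $k$}.$$

By induction, the pivot of each jog is at least the coefficient of its square in the term immediately below it. This coefficient is $1/\ell$, $1/(2\mu)$, or $1/\mu$. The pivot of a port is at least $2/(3\mu)$.

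At a junction, choose $\omega=o_1$ for the parent $k$ and $\omega=o_2$ for the first child $l$. Use $o_2$ for the root as well. If there is a second child $l'$, choose its $\omega$ in $\operatorname{span}(o_2,o_3)$ with
$$\langle\omega,o_2\rangle=1-\frac1{6\mu A_k}\in[\tfrac23,1).$$
Then (6.5) gives $Q_{ll'}=Q_{kl}Q_{kl'}/A_k$, and consequently
$$Q(t)=\frac{t_0^2}{2\mu}+\sum_kA_k\xi_k^2,\qquad \xi_k=t_k+\sum_{l\text{ child of }k}\frac{Q_{kl}}{A_k}\,t_l .\tag{6.6}$$
At a port, $\xi_k=t_k$. Furthermore, $t_0=\sum_k\phi_k\xi_k$, where $\phi_k$ is the product of the factors $-Q_{jl}/A_j$ along the path from the root to $k$.

Give all remaining pairs the axis $o=(o_1+o_2)/\sqrt2$, except for the second pair from each port. All factors not involving these exceptional pairs are then bounded above and below in absolute value by positive constants.

We use the exceptional pairs to make all ports alike. Let $g$ be the axis next to a port, and give the exceptional pair the axis
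$$xo+x'g+\sqrt{1-x^2-x'^2}\,o_3,\qquad|x|\le\tfrac12 .$$
If the preceding pivot is $A'$, the two pivots of this pair are
$$A_1=\frac2\ell-\frac{x^2}{\ell^2A'},\qquad A_2=\frac2\ell-\frac1{\ell^2A_1}.$$
Take $x'=\frac12\sqrt{\ell A_2}\le1/\sqrt2$. The next pivot is then $7/(4\ell)$, whatever $x$ is. Hence all ports have the same pivot $A$.

The coefficient $\phi_k$ of the port is an odd continuous function of $x$. Its absolute value at $x=1/2$ is at least $C^{-N}$. We can therefore give all ports the same coefficient $\phi$, for any prescribed $\phi\in(0,C^{-N}]$. The equation to be solved on each spur is at most quadratic in $x^2$.

Now minimize (6.6) over the $\xi_k$ that do not belong to ports. Index the port variables by the items assigned to them. We obtain
$$A\sum_pt_p^2+B\Big(\sum_pt_p\Big)^2,\qquad B=\frac{\phi^2}{2\mu+\sum_{k\text{ jog}}\phi_k^2/A_k}.$$
Choose $\phi$ so that $1/H\le B\le A/(mK)$, and put $\rho=B/(A+mKB)$. Minimizing over the port variables gives the following lemma.

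**Lemma 6.2.** *With these axes, $1/H\le\rho\le1/(2mK)$. The minimizer of (6.2) has port variables $t_p=\frac{\alpha\gamma}A\big(y_p-\rho\sum_{p'}y_{p'}\big)$, and*
$$q_\pi=d_1\alpha^2\sum_p|\sigma_p|^2-\frac{\alpha^2\gamma^2}A\Big(\sum_py_p^2-\rho\Big(\sum_py_p\Big)^2\Big).\qquad∎$$

### 6.3. The reduction

A greedy search through normalized sign vectors of length $O(\log K)$ finds, in time polynomial in $K$, unit vectors $\hat\zeta_1,\dots,\hat\zeta_K$ whose pairwise inner products are at most $\delta/2$ in absolute value. Let $G_i=(1,F_i,F_i\otimes F_i)/M_0$, where $M_0$ is large enough that $|G_i|^2\le\delta/2$. Put
$$\zeta_i=\big(\sqrt{1-|G_i|^2}\,\hat\zeta_i,\ G_i\big).$$
Then $D=O(\log K+R^2)$, and every polynomial of degree at most 2 in $F_i$ is a linear function of $\zeta_i$.

Let $Y=1+3\max_{p,i}|\langle w_p,F_i\rangle|$ and $\tau'=\tau+mKY$. Choose $\sigma_p$ and $\sigma'_p$ so that, for all $i$,
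$$\langle\sigma_p,\zeta_i\rangle=Y+\langle w_p,F_i\rangle,\qquad
\langle\sigma'_p,\zeta_i\rangle=\frac{\gamma^2}{2A}\Big(\langle\sigma_p,\zeta_i\rangle^2-2\rho\tau'\langle\sigma_p,\zeta_i\rangle\Big).$$

Every $y_p$ lies in $[2Y/3,4Y/3]$, so the port variables in Lemma 6.2 are nonnegative for every assignment. Theorem 5.2 and Lemmas 6.1 and 6.2 now give
$$L(P)=L_1+\frac{\alpha^2\gamma^2\rho}{2A}\,\min_\pi\Big(\sum_p\langle w_p,F_{\pi(p)}\rangle-\tau\Big)^2+O(H\varepsilon\alpha^2),$$
where
$$L_1=L_0+\frac{\alpha^2}2\Big(d_1\sum_p|\sigma_p|^2-\frac{\gamma^2\rho\tau'^2}A\Big).$$

A value of $\varepsilon$ with polynomially many bits makes the error less than one tenth of $\alpha^2\gamma^2\rho/(2A)$. The coordinates and $L_1$ are obtained from the input and fixed algebraic constants by arithmetic operations and square roots, and can be approximated to polynomially many bits in polynomial time. By (F1), we may scale and round them. We have proved our main theorem.

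**Theorem 6.3.** *From an instance of Permuted Sum with $K\ge2$, one can compute in polynomial time an integer $L_2$ and a set $P\subset\mathbb Z^d$, with*
$$|P|=\Theta(mK),\qquad d=O(\log K+R^2),$$
*such that $L(P)\le L_2$ if the instance has a solution and $L(P)\ge L_2+3$ otherwise.* ∎

## 7. Applications

### 7.1. The number of Steiner minimal trees

Take $\zeta_i=\hat\zeta_i$ and do not move the items. By Theorem 5.2 and (F3), all the $(K!)^m$ distinct networks $T_\pi$ are SMTs of $P_0$. The dimension is $O(\log K)$.

Given $d$ and $N$, choose $K=\lfloor\min\{2^{d/C},N/C\}\rfloor$ and $m=\lfloor N/(CK)\rfloor$ for a suitable $C$. Put any remaining terminals on a stub, which all these networks contain. This gives the following unconditional result.

**Theorem 7.1.** *There is an absolute $c>0$ such that, for all sufficiently large $d$ and $N$, some set of $N$ points in $\mathbb R^d$ has at least $2^{cN\min\{d,\log N\}}$ distinct Steiner minimal trees.* ∎

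There are only $N^{O(N)}$ topologies. So for $d\ge\log N$, this bound is optimal up to the value of $c$.

### 7.2. Subset Sum

Consider an equation $\sum_{i=1}^nv_ix_i=s$ with $x\in\{0,1\}^n$. We may assume that the numbers have $O(n)$ bits. Indeed, if the input is longer than $2^n$, exhaustive search takes polynomial time. Otherwise, reduce modulo a random prime of $4n$ bits, which creates no false solution with high probability, and try the $O(n)$ possible quotients.

Let $1\le r\le k\le\frac12\log_2n$ be integers, and put $K=2^k$ and $g=\lfloor\sqrt{k/r}\rfloor$. We construct a random instance of Permuted Sum with $R=r+1$.

First replace each $x_i$ by $1-x_i$ with probability $1/2$, adjusting $v_i$ and $s$ accordingly. Any fixed solution becomes uniformly distributed. Choose $M=K^q\ge|s|+\sum|v_i|$ with $q=O(n/k)$, and put $B=8M$.

Identify the $K$ indices with strings $a$ of $k$ bits. Write $a_{il}$, for $1\le i\le r$ and $0\le l<g$, for the first $rg$ bits. Write $[a]$ for the integer with binary expansion $a$. Put
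$$F_a=\Big(\sum_la_{1l}B^l,\ \dots,\ \sum_la_{rl}B^l,\ [a]\Big).$$

Split the coefficients into blocks $(v_{il})$ of size $rg$, padding with zeros. Each block gives an item with weight
$$\Big(\sum_lv_{1l}B^{g-1-l},\ \dots,\ \sum_lv_{rl}B^{g-1-l},\ 0\Big).$$
These items contribute $\sum_{h=0}^{2g-2}S_hB^h$, where $|S_h|\le M$. The middle coefficient $S_{g-1}$ is the subset sum selected by their strings.

For each $h\ne g-1$, add $q$ items with weights $(0,\dots,0,K^jB^h)$, $0\le j<q$. Together they contribute $Z_hB^h$, where the base-$K$ digits of $Z_h\in[0,M)$ are their strings. Fill the last pool with items of weight zero. Choose independent uniform integers $\tau_h\in[-M,2M)$, and set
$$\tau=sB^{g-1}+\sum_{h\ne g-1}\tau_hB^h .$$
The number of items is
$$mK=O\big(n/(rg)+gq+K\big)=O\big(n/\sqrt{rk}\big).$$

The coefficients of each power of $B$ on the two sides of the equation differ by less than $B$. So any solution has $S_{g-1}=s$, and solves the Subset Sum instance.

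Conversely, fix a solution of the Subset Sum instance. With probability $3^{-(2g-2)}$, all the required values $Z_h=\tau_h-S_h$ lie in $[0,M)$. Conditioned on this event, they are uniform, mutually independent, and independent of the flipped solution.

Choose the unused bits at random. The strings of all items are then independent and uniform. They form a permutation in every pool with probability $(K!/K^K)^m\ge e^{-mK}$. Hence $2^{O(n/\sqrt{rk})}$ trials suffice.

By Theorem 6.3, each trial is an SMT instance with
$$N=O\big(n/\sqrt{rk}\big),\qquad d=O(k+r^2).$$

For a large fixed dimension $d$, take $k=\Theta(d)$ and $r=\lfloor\sqrt k\rfloor$. Then $N=O(n/d^{3/4})$. An SMT algorithm with exponential factor $2^{cd^{3/4}N}$ would solve Subset Sum with exponential factor $2^{O((c+d^{-3/4})n)}$.

Alternatively, take $k=r=\lfloor\frac12\log_2n\rfloor$. Then $N=O(n/\log n)$, and $d=O(\log^2N)$ because $N\ge K$. An SMT algorithm with exponential factor $N^{cN}$ would solve Subset Sum with exponential factor $2^{O(cn)+o(n)}$. Therefore we have the following theorem.

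**Theorem 7.2.** *Assume the Subset Sum hypothesis. There are constants $c,C,d_0>0$ such that no algorithm, deterministic or randomized, computes the SMT length of $N$ points of $\mathbb Z^d$ to within 1 in either of the following times:*

*(i) $2^{cd^{3/4}N}$ times a polynomial in the input length, for any one fixed $d\ge d_0$;*

*(ii) $N^{cN}$ times a polynomial in the input length, on all instances with $d\le C\log^2N$.* ∎

## 8. Conclusions

Under the Subset Sum hypothesis, the exponential cost of finding an SMT grows rapidly with the dimension. From dimension $O(\log^2N)$ on, enumerating the topologies and minimizing a sum of norms for each is optimal up to a constant factor in the exponent. These bounds concern coordinates with polynomially many bits. Our constants are large, so the results say nothing about $d=2$ or $d=3$.

We have not shown that $d^{3/4}$ is the right exponent. For Permuted Sum with $R=1$, Theorem 6.3 needs only dimension $O(\log K)$. If that problem requires time $K^{\Omega(mK)}$, the exponent therefore improves to order $d$, the order that appears in Theorem 7.1. For Subset Sum, the loss comes from the $R^2$ coordinates that cancel the terms $y_p^2$ in Lemma 6.2.

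## References

[1] S. Bartlmae, *Inapproximability of Euclidean Steiner tree*, arXiv:2611.24611, 2026.

[2] M. de Berg, H. L. Bodlaender, S. Kisfaludi-Bak, and S. Kolay, *An ETH-tight exact algorithm for Euclidean TSP*, arXiv:1807.06933, 2018.

[3] F. R. K. Chung and E. N. Gilbert, *Steiner trees for the regular simplex*, Bull. Inst. Math. Acad. Sinica, 4 (1976), pp. 313–325.

[4] S. E. Dreyfus and R. A. Wagner, *The Steiner problem in graphs*, Networks, 1 (1971), pp. 195–207.

[5] H. Fleischmann, G. A. Gamboa Q., Karthik C. S., J. Matějka, and J. Petr, *On Steiner trees of the regular simplex*, arXiv:2312.01252, 2023.

[6] B. Fu, *Improved upper and lower bounds for the Euclidean Steiner ratio in high dimensions*, arXiv:2612.43987, 2026.

[7] M. R. Garey, R. L. Graham, and D. S. Johnson, *The complexity of computing Steiner minimal trees*, SIAM J. Appl. Math., 32 (1977), pp. 835–859.

[8] E. N. Gilbert and H. O. Pollak, *Steiner minimal trees*, SIAM J. Appl. Math., 16 (1968), pp. 1–29.

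[9] M. Held and R. M. Karp, *A dynamic programming approach to sequencing problems*, J. Soc. Indust. Appl. Math., 10 (1962), pp. 196–210.

[10] E. Horowitz and S. Sahni, *Computing partitions with applications to the knapsack problem*, J. ACM, 21 (1974), pp. 277–292.

[11] F. K. Hwang and J. F. Weng, *The shortest network under a given topology*, J. Algorithms, 13 (1992), pp. 468–488.

[12] A. O. Ivanov and A. A. Tuzhilin, *Stabilization of locally minimal trees*, Math. Notes, 86 (2009).

[13] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math., 22 (1934), pp. 77–108.

[14] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, *ETH is dead, long live SH*, arXiv:2611.02650, 2026.

[15] J. H. Rubinstein, D. A. Thomas, and N. C. Wormald, *Steiner trees for terminals constrained to curves*, SIAM J. Discrete Math., 10 (1997), pp. 1–17.

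[16] W. D. Smith, *How to find Steiner minimal trees in Euclidean d-space*, Algorithmica, 7 (1992), pp. 137–177.

[17] G. Xue and Y. Ye, *An efficient algorithm for minimizing a sum of Euclidean norms with applications*, SIAM J. Optim., 7 (1997), pp. 1017–1036.
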